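\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\EPP}{\mathsf{EPP}}
\newcommand{\Base}{\mathcal{B}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\guard}{\mathrm{guard}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Inc}{\mathrm{Inc}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ct}{\mathrm{ct}}

\title{Event Schemes and Quantified Postconditions in First-Order Epistemic Planning:\\ A Dichotomy for Automatic Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

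\begin{document}
\maketitle

\begin{abstract}
Neyrand and Pinchinat proved that non-modal epistemic planning over automatic first-order models is decidable for finitely many events with quantifier-free postconditions, and undecidable with quantified postconditions. They suggested that the positive result might extend to event schemes under some hypothesis of automaticity. We identify such a hypothesis. Our schemes store unobserved parameters in constants and test them with existential guards. Predicates are updated by parameter-free postconditions that are either quantifier-free or Datalog-like. Goals nest knowledge and quantifiers freely, but mention the constants only in closed non-modal subformulas. We prove that planning is decidable when the relations used in guards and Datalog-like postconditions are \emph{stably completely regular}. This decidable property says that a semigroup attached to the automaton is a union of groups. It holds for order, bitwise operations and linear congruences on the natural numbers. Conversely, in the presence of digitwise relations and two comparisons, \emph{every} automatic relation without the property makes the problem undecidable. On the way we show that, over stably completely regular relations, every Datalog program converges in finitely many rounds, and that the path labels of a transition system between two regular sets form a regular language.
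\end{abstract}

\section{Introduction}

Epistemic planning \cite{BA11} asks whether some sequence of events, described in Dynamic Epistemic Logic, leads to a given state of knowledge. It is undecidable when the conditions of events may be modal, and decidable when they are propositional \cite{YWL13,AMP14}. See \cite{BCPS20} for a survey and \cite{Ach26} for a recent undecidability proof. A first-order version, with parameterized event schemes, was introduced in \cite{LAR20}. Its non-modal case is decidable over finite domains \cite{LR20}.

Neyrand and Pinchinat \cite{NP22} moved to infinite domains presented by automata. They showed that finitely many non-modal events with quantifier-free postconditions give a decidable problem. They also showed that the single postcondition
\begin{equation}\label{eq:tc}
P(x_1,x_2)\lor\exists y\,(P(x_1,y)\land P(y,x_2))
\end{equation}
gives an undecidable one. They left event schemes open, and expected decidability under a suitable hypothesis of automaticity. Schemes that remember their parameters meet the same obstacle as \eqref{eq:tc}: both express reachability in an automatic graph. So the question is which automatic relations an action model can safely iterate.

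We answer this question for a class of action models that has both features (Definition~\ref{def:epp}). Schemes have \emph{open} parameters, which agents observe through arbitrary automatic relations, and \emph{hidden} parameters, which are stored in constants and tested by existential guards. Postconditions of predicates have no parameters. They are quantifier-free, or else existential and add-only like \eqref{eq:tc}. Goals mention constants only inside closed non-modal subformulas. We prove that planning is decidable when the iterated relations are \emph{stably completely regular} (SCR). We also prove that this class is maximal: adding any other automatic relation to a few simple SCR relations yields undecidability, and either feature alone suffices for this. Finally, we show that four natural relaxations of the format are undecidable, even over SCR relations.

The decidable side contains the decidability theorem of \cite{NP22}, for worlds presented over a common encoding. It also contains reachability for nondeterministic programs on unbounded natural numbers that combine bitwise operations, comparisons and linear congruences. The proof in \cite{NP22} relies on there being finitely many first-order structures along histories, which fails once parameters are stored. We supplement it with two theorems on finite monoids that are unions of groups. The first says that closing a regular language under letter-by-letter multiplication preserves regularity (Theorem~\ref{thm:star}). The second gives a well-quasi-order on words under which existentially definable relations are upward closed (Theorem~\ref{thm:wqo}).

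The closest earlier results that we know concern particular relations. Datalog terminates over gap-order constraints \cite{Rev93} and set inclusion constraints \cite{Rev95}, and is bounded on linear orders \cite{GS09}. Register systems with order or periodicity constraints have decidable verification problems \cite{DD07,Dem06}. Amalgamation as a method for such systems is due to \cite{BST13}, and our Lemma~\ref{lem:glue} is an amalgamation property. Algebraic classes of automatic relations are studied in \cite{Mor25}, and letter-by-letter closures of finite sets in \cite{BKMS16}. We credit individual proof techniques where they are used.

Section~\ref{sec:logic} defines the logic and event schemes. Section~\ref{sec:planning} states the dichotomy. It then proves undecidability (Section~\ref{sec:undec}), the two theorems on monoids (Section~\ref{sec:monoids}) and decidability (Section~\ref{sec:dec}), and treats the relaxations (Section~\ref{sec:limits}). Section~\ref{sec:concl} lists what remains open.

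\section{Dynamic First-Order Epistemic Logic with Event Schemes}
\label{sec:logic}

We use the framework of \cite{NP22}, to which we add equality, and non-rigid constants and event schemes in the spirit of \cite{LAR20}. The domain is always $\N$. A signature consists of finitely many predicates and a tuple $\bar c=(c_1,\dots,c_r)$ of constants. There are finitely many agents.

\subsection{Preliminaries on first-order epistemic logic}

Terms are variables and constants. Formulas are given by
\[
\varphi::=P(\bar t)\mid t=t'\mid\lnot\varphi\mid\varphi\land\varphi\mid\exists x\,\varphi\mid K_a\varphi .
\]
We write $\hat K_a$ for $\lnot K_a\lnot$. A formula with no $K_a$ is \emph{non-modal}.

An \emph{epistemic model} has a set $W$ of worlds, a relation $R_a\subseteq W^2$ for each agent $a$, and, in each world, an interpretation over $\N$ of the predicates and constants. First-order constructs are evaluated in the current world. The formula $K_a\varphi$ holds at $w$ under an assignment if $\varphi$ holds under the same assignment at every $R_a$-successor of $w$.

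\subsection{Event schemes}

Fix a tuple $\bar s$ of $j$ \emph{open parameters} and a tuple $\bar z$ of $r$ \emph{hidden parameters}.

\begin{definition}\label{def:action}
An \emph{action model} consists of a finite set $E$ of \emph{schemes} and the following data, where all formulas are non-modal.
\begin{enumerate}
\item Each $e\in E$ has a \emph{precondition} $\pre_e(\bar s)$, without constants, and a \emph{guard} $\guard_e(\bar c,\bar z)$.
\item For each $e\in E$ and each predicate $P$, there is a \emph{postcondition} $\post_e(P)(\bar x)$, without constants or parameters.
\item For each agent $a$ and all $e,e'\in E$, there is a relation $Q_a^{e,e'}\subseteq\N^j\times\N^j$.
\end{enumerate}
An \emph{event} is a triple $(e,\bar s,\bar z)\in E\times\N^j\times\N^r$. For agent $a$, the event $(e',\bar s',\bar z')$ is accessible from $(e,\bar s,\bar z)$ if $(\bar s,\bar s')\in Q_a^{e,e'}$.
\end{definition}

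The \emph{product update} has a world $w(e,\bar s,\bar z)$ whenever $w$ satisfies $\pre_e(\bar s)$ and $\guard_e(\bar c,\bar z)$. In that world, $\bar c$ has value $\bar z$, and $P$ is the relation defined by $\post_e(P)$ in $w$. Accessibility is componentwise. A guard keeps a constant unchanged by requiring $z_i=c_i$.

\begin{example}\label{ex:shares}
Let $c_1,c_2$ be shares of a secret $c_1\oplus c_2$, where $\oplus$ is bitwise exclusive or. A scheme \emph{refresh} has guard $z_1\oplus z_2=c_1\oplus c_2$. A scheme \emph{grant} requires that the secret gain some bits and lose none. Two sensing schemes keep the constants and require $c_1<c_2$ and $c_1\ge c_2$ respectively. An agent who distinguishes the last two schemes learns the outcome of the comparison. Thus agents can acquire information about hidden parameters, although they never see their values.
\end{example}

\subsection{Histories and traces}

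A \emph{history} is a world $h=w(e_1,\bar s_1,\bar z_1)\cdots(e_n,\bar s_n,\bar z_n)$ of the $n$-th iterated update, for some $n\geq0$. Its \emph{trace} is the word
\[
\tr(h)=w(e_1,\bar s_1)\cdots(e_n,\bar s_n)
\]
over the alphabet $\Lambda=W\uplus(E\times\N^j)$. The relations $R_a$ and $Q_a^{e,e'}$ together form a binary relation on $\Lambda$. One history is accessible from another exactly when their traces have the same length and are related letter by letter.

\section{Epistemic Planning with Event Schemes}
\label{sec:planning}

\subsection{Automatic presentations and stably completely regular relations}

Fix an arity $k$ and an integer $d\ge1$. Put $B=2^d$ and $\Delta=\{0,\dots,B-1\}^k$. We call the elements of $\Delta$ \emph{digits}, and identify each with a block of $d$ binary digits. A word $\delta_0\cdots\delta_{\ell-1}$ \emph{encodes} the tuple $\sum_i\delta_iB^i\in\N^k$. For $R\subseteq\N^k$, let $L^d(R)\subseteq\Delta^*$ be the set of all encodings of members of $R$. Trailing zeros do not affect membership in $L^d(R)$. The relation $R$ is \emph{regular}, or \emph{automatic}, if $L^1(R)$ is a regular language.

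\begin{theorem}[\cite{KN95,BG00}]\label{thm:fo}
A relation that is first-order definable from regular relations is regular, and an automaton for it can be computed.
\end{theorem}

A finite semigroup is \emph{completely regular} if it is a union of groups. Equivalently, it satisfies $x^{\omega+1}=x$ for some integer $\omega\ge1$.

\begin{definition}\label{def:scr}
A regular relation $R$ is \emph{stably completely regular} (SCR) if there are $d,\omega\ge1$ such that, for all $u\in\Delta^+$ and $x,v\in\Delta^*$,
\begin{equation}\label{eq:scr}
uxv\in L^d(R)\iff ux^{\omega+1}v\in L^d(R).
\end{equation}
\end{definition}

In other words, each quotient $\delta^{-1}L^d(R)$, for $\delta\in\Delta$, has a completely regular syntactic monoid. If \eqref{eq:scr} holds for $d$, it holds for every multiple of $d$.

To test the property we use the stable semigroup of \cite{BCST92}. Take the minimal automaton of $L^1(R)$, with initial state $q_0$. Let $T_d$ be the set of state transformations induced by words of length $d$. The sets $T_d$ are the powers of $T_1$ in a finite semigroup, so we can compute $d_0$ such that $T=T_{d_0}$ satisfies $TT=T$. Let $S(R)$ be the semigroup obtained by restricting $T$ to the invariant set of states $q_0T$.

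\begin{lemma}\label{lem:test}
$R$ is SCR if and only if $S(R)$ is completely regular. In particular, the property is decidable.
\end{lemma}
\begin{proof}
It suffices to consider multiples $d$ of $d_0$. For such $d$, the words of $\Delta^+$ induce exactly the transformations in $T$. Any two distinct states are separated by a word of $\Delta^+$, because a separating word can be padded with zeros. So \eqref{eq:scr} says that $qt=qt^{\omega+1}$ for all $q\in q_0T$ and $t\in T$.
\end{proof}

A relation is \emph{digitwise} if, for some $d$ and some $C\subseteq\Delta$, it consists of the tuples whose infinite zero-padded expansion in base $2^d$ uses only digits from $C$. Equality, the empty relations and the graphs of bitwise and, or and exclusive or are digitwise. Write $x\lhd y$ if the $2$-adic valuation of $x$ is smaller than that of $y$, where $0$ has valuation $\infty$. We let
\[
\Base=\{<,\lhd\}\cup\{\text{digitwise relations}\}.
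\]

\begin{example}\label{ex:scr}
All relations in $\Base$ are SCR. Indeed, repeating a factor changes neither the set of digits that occur, nor the first non-zero digit, nor the last digit at which two tracks differ.

Every congruence $\sum_i a_ix_i\equiv b\pmod m$ is SCR. Choose $d$ with $B^2\equiv B\pmod m$, so that all positions but the first have the same weight, and take $\omega=m$. The relations ``$x=b$'' and ``the number of ones in $x$ is divisible by $m$'' are SCR too.

The set of powers of two is not SCR: take $u=0$ and $x=1$ in \eqref{eq:scr}. Neither is the successor relation: take $u=(B-1,0)$ and $x=(0,1)$.
\end{example}

\subsection{The planning problem}

We divide the predicates into \emph{basic}, \emph{derived} and \emph{free} ones. Equality counts as basic and is never updated. A formula is \emph{existential} if it is built with $\land$, $\lor$ and $\exists$ from basic atoms, negated basic atoms and derived atoms.

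\begin{definition}\label{def:epp}
Let $\Rel$ be a class of regular relations. An instance of $\EPP(\Rel)$ consists of an epistemic model with finitely many worlds, a world $w_0$, an action model and a closed goal formula $\gamma$, subject to the following conditions.
\begin{enumerate}
\item The relations $Q_a^{e,e'}$ and the initial interpretations of all predicates are regular, and are given by automata. The initial interpretations of basic and derived predicates belong to $\Rel$.
\item Guards are existential.
\item The postconditions of a basic predicate are quantifier-free and use only basic predicates. Those of a free predicate are quantifier-free and use only basic and free predicates.
\item The postconditions of a derived predicate $P$ have the form $P(\bar x)\lor\psi(\bar x)$ with $\psi$ existential.
\item Every occurrence of a constant in $\gamma$ lies in a closed non-modal subformula.
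\end{enumerate}
The question is whether some history starting from $w_0$ satisfies $\gamma$.
\end{definition}

Preconditions and goals may use all predicates and both quantifiers. The postcondition \eqref{eq:tc} is allowed by item~4. For Example~\ref{ex:shares}, a possible goal is $K_a(c_1\neq c_2)\land\lnot K_bK_a(c_1\ne c_2)$.

The decidable problem of \cite{NP22}, with one encoding of the domain shared by all worlds, is the case with no parameters, no constants and only free predicates. To see this, code the letters of the presentation by non-zero digits and relativize the quantifiers to the domain.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\Rel$ be a class of regular relations that contains $\Base$. Then $\EPP(\Rel)$ is decidable if and only if every relation in $\Rel$ is SCR.
\end{theorem}

The two directions are Theorems~\ref{thm:undec} and~\ref{thm:dec}.

\subsection{Every relation that is not SCR yields undecidability}
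\label{sec:undec}

Fix a regular relation $R$ that is not SCR. Take $d=d_0$, $T$ and $S=S(R)$ as above, and let $\Id$ be the set of idempotents of $S$. In this subsection, $\omega$ is such that every $\omega$-th power in $S$ is idempotent. An element $z$ is a \emph{group element} if $z^{\omega+1}=z$. By Lemma~\ref{lem:test}, some element of $S$ is not a group element.

We use three standard facts on finite semigroups \cite{Pin86}. Recall that two elements are $\mathcal J$-equivalent if each is a factor of the other.
\begin{itemize}
\item[(F1)] If $z^2$ is $\mathcal J$-equivalent to $z$, then $z$ is a group element.
\item[(F2)] If $x$, $z$ and $xz$ are $\mathcal J$-equivalent, then $zz'z=z$ for some $z'$.
\item[(F3)] In a semigroup equal to its own square, every element has the form $tft'$ with $f$ idempotent.
\end{itemize}
Fact (F3) applies to both $T$ and $S$.

We identify a finite set $X\subseteq\N$ with the number $\sum_{i\in X}B^i$. Being a set, being empty, inclusion, union and disjointness are then digitwise relations. A \emph{window of size $n\ge1$} is the triple
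\[
\bar p=(\{0\},\ \{1,\dots,n\},\ \{n+1\}).
\]
Singletons are the minimal non-empty sets, and $<$ orders them by their elements. Hence the set of windows is first-order definable over $\Base$. Given a window, an existential formula can multiply in $S$.

\begin{lemma}\label{lem:prod}
Let $t_1,\dots,t_m,t\in S$. There is an existential formula over $\Base\cup\{R\}$, in the variables $\bar p,X_1,\dots,X_m$, with the following property. If $\bar p$ is a window of size $n$, the formula holds exactly when $X_1,\dots,X_m$ partition $\{1,\dots,n\}$, with empty parts allowed, and the word of length $n$ that has $t_i$ at the positions in $X_i$ has product $t$.
\end{lemma}
\begin{proof}
The partition condition is digitwise. Choose a digit $\delta_i$ that induces $t_i$, and let $u$ be the word that has $\delta_i$ at the positions in $X_i$. For digits $\alpha,\beta$, the tuple $\bar x_{\alpha\beta}$ encoded by $\alpha u\beta$ is determined from $\bar p,X_1,\dots,X_m$ by a digitwise relation. The formula quantifies these tuples existentially. It asserts $R(\bar x_{\alpha\beta})$ if the state $q_0\alpha t\beta$ is accepting, and $\lnot R(\bar x_{\alpha\beta})$ otherwise.

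Every state in $q_0T$ has the form $q_0\alpha$. Distinct states are separated by an element of $T$, hence by a single digit $\beta$. So these assertions hold exactly when $u$ induces $t$.
\end{proof}

The next lemma extracts a counter from any failure of complete regularity.

\begin{lemma}\label{lem:counter}
There are an existential formula $\Inc(\bar p,X,X')$ over $\Base\cup\{R\}$ and, for each window $\bar p$ of size $n$, a set $O$ and a function $\val:\N\to\N$ such that:
\begin{enumerate}
\item $O$ is first-order definable from $\bar p$ over $\Base$, by a formula independent of $n$;
\item $\val(O)=0$, and $\Inc(\bar p,X,X')$ implies $\val(X')=\val(X)+1$;
\item there are sets $O=X_0,X_1,\dots,X_{n-1}$ with $\Inc(\bar p,X_i,X_{i+1})$ for all $i<n-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We define $\val$ only on the relevant sets; its other values are arbitrary.

\medskip\noindent\emph{Case 1: some $z\in\Id\cdot S\cdot\Id$ is not a group element.}
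We claim that there are idempotents $f,g$ with $fz=z=zg$ such that no word in the three symbols $f,z,g$ with two occurrences of the symbol $z$ has product $z$.

Suppose first that $zz'z=z$ for some $z'$. Take $f=zz'$ and $g=z'z$. A word with two occurrences of $z$ contains one of $zz$, $zf$, $gz$, $gf$. Each of these products has $z^2$ as a factor. By (F1), the product of the word is not $z$.

Suppose next that there is no such $z'$. Take any idempotents $f,g$ with $fz=z=zg$. If a word with two occurrences of $z$ had product $z$, then some $zmz$, with $m$ possibly empty, would be a factor of $z$. Then $zm$, $z$ and $zmz$ would be $\mathcal J$-equivalent, contradicting (F2). This proves the claim.

Consider the condition that $Y\ne\emptyset$ and that, for some $F,G$, the word with $f$ on $F$, $z$ on $Y$ and $g$ on $G$ has product $z$. It is existential by Lemma~\ref{lem:prod}. By the claim, and since $f^izg^{i'}=z$, it holds exactly when $Y$ is a singleton subset of $\{1,\dots,n\}$. Let $\Inc$ say that $X'$ is the disjoint union of $X$ and such a set $Y$. Take $O=\emptyset$, $\val(X)=|X|$ and $X_i=\{1,\dots,i\}$.

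\medskip\noindent\emph{Case 2: all elements of $\Id\cdot S\cdot\Id$ are group elements.}
By (F3), write a non-group element as $x=tft'$ with $f\in\Id$. If $tf$ and $ft'$ were both group elements, then $x=(tf)^\omega x(ft')^\omega$ would lie in $\Id\cdot S\cdot\Id$. So there is a non-group element $y$ with $y=fy$ or $y=yf$.

\smallskip\noindent\emph{Case 2a: $y=fy$.}
Some $q\in q_0T$ satisfies $qy\ne qy^{\omega+1}$. Take a digit that separates these two states and append $\omega$ zero digits. The resulting word still separates them. It induces an element $b\in S$ such that
\[
yb\ne y^\omega\, yb\qquad\text{and}\qquad b=bg\ \text{ for some }g\in\Id.
\]
On the other hand, $yf=fyf$ is a group element. Hence
\begin{equation}\label{eq:yf}
yf=(yf)^{\omega+1}=y^{\omega}\,yf .
\end{equation}
Let $\Inc$ say that there are $F,G$ with $X\lhd X'\lhd G$ such that the word with $f$ on $F$, $y$ on $X$, $b$ on $X'$ and $g$ on $G$ has product $yb$.

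Suppose that this holds, and put $i=\min X$. The positions before $i$ lie in $F$. Position $i+1$ exists and does not lie in $G$. If it lay in $F$ or $X$, the product would begin with $yf$, because $yy=yfy$. By \eqref{eq:yf}, it would be fixed under left multiplication by $y^\omega$, which $yb$ is not. So $\min X'=i+1$.

Conversely, $X=\{i\}$ and $X'=\{i+1\}$ satisfy $\Inc$ for $1\le i<n$, because $f\cdots f\,y\,b\,g\cdots g=yb$. Take $O=\{1\}$, $\val(X)=\min X-1$ and $X_i=\{i+1\}$.

\smallskip\noindent\emph{Case 2b: $y=yf$.}
Again choose $q\in q_0T$ with $qy\ne qy^{\omega+1}$. By (F3) applied to $T$, we have $q=q'b$ for some $q'\in q_0T$ and some $b\in S$ with $b=gb$ and $g\in\Id$. Then $by\ne by\,y^{\omega}$. The argument of Case~2a now applies with left and right exchanged. The order condition becomes $G<X'<X$, since $<$ compares disjoint sets by their largest elements. Take $O=\{n\}$, $\val(X)=n-\max X$ and $X_i=\{n-i\}$.
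\end{proof}

\begin{theorem}\label{thm:undec}
Let $R$ be a regular relation that is not SCR. Then $\EPP(\Base\cup\{R\})$ is undecidable. This holds with one world, non-modal goals and a fixed finite set of basic predicates that never change, in each of the following cases:
\begin{enumerate}
\item[(a)] there are event schemes, but no other predicates;
\item[(b)] there are derived predicates, but no constants and only one event.
\end{enumerate}
\end{theorem}
\begin{proof}
We reduce from control-state reachability for two-counter machines with increments, decrements and zero tests, started with both counters at zero \cite{Min67}. A configuration is represented by a control state and numbers $\bar p,O,X,Y$. Initially $\bar p$ and $O$ are arbitrary and $X=Y=O$. No step changes $\bar p$ or $O$. An increment of the first counter requires $\Inc(\bar p,X,X')$, a decrement requires $\Inc(\bar p,X',X)$, and a zero test requires $X'=X=O$. In each case $Y'=Y$. The second counter is treated in the same way.

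A configuration is \emph{successful} if its control state is the target, $\bar p$ is a window, and $O$ is the set given by Lemma~\ref{lem:counter}. This is a first-order condition. If a successful configuration is reachable, then $\val$ turns the path into a run of the machine. Conversely, item~3 of the lemma lets us simulate any run inside a large enough window.

For (a), store the configuration in constants, and use further unchanging constants to name the control states. There is one scheme for the initial choice and one for each instruction. The goal says that the current configuration is successful.

For (b), use an initially empty derived predicate $P_q(\bar p,O,X,Y)$ for each control state $q$. The single event adds the initial configurations and the successors of the configurations already present. The goal says that a successful configuration is present.
\end{proof}

\subsection{Two theorems on completely regular monoids}
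\label{sec:monoids}

Fix a finite completely regular monoid $M$ and $\omega\ge1$ with $m^{\omega+1}=m$ for all $m\in M$. All alphabets in this subsection are finite. Write $u\equiv v$ if the words $u$ and $v$ have the same image under every morphism into $M$. This congruence is preserved by every morphism between free monoids. The quotient $A^*/{\equiv}$ embeds in a finite power of $M$, so it is finite, computable and completely regular. The \emph{content} $\ct(u)$ is the set of letters that occur in $u$.

\begin{lemma}\label{lem:cr}
If $\ct(z)\subseteq\ct(y)$, then:
\begin{enumerate}
\item $(yzy)^\omega\equiv y^\omega$;
\item $yzz'\equiv y$ for some $z'\in\ct(y)^*$;
\item $(yz)^\omega y\equiv y$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Clifford's theorem, $\mathcal J$ is a congruence on $M$ and the quotient is a semilattice \cite{How95}. Under any morphism, the images of $y$ and $yzy$ are therefore $\mathcal J$-equivalent. The second begins and ends with the first, and $M$ is finite, so they are $\mathcal H$-equivalent. They thus lie in the same group, which gives item~1. For item~2, take $z'=y(yzy)^{\omega-1}y$. Finally, $(yz)^\omega y\equiv(yz)^{\omega+1}z'\equiv yzz'\equiv y$.
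\end{proof}

\subsubsection*{Letter-by-letter products}

We refine $\equiv$ by the recursion on contents used for free bands and free completely regular semigroups \cite{GR52,KP86}. For a non-empty word $\gamma$, let $\lambda(\gamma)$ be its longest prefix, and $\rho(\gamma)$ its longest suffix, whose content is smaller than $\ct(\gamma)$. Put $\gamma\approx\gamma'$ if $\ct(\gamma)=\ct(\gamma')$, $\gamma\equiv\gamma'$ and, when the words are non-empty,
\[
\lambda(\gamma)\approx\lambda(\gamma')\quad\text{and}\quad\rho(\gamma)\approx\rho(\gamma').
\]
By induction on the size of the content, $\approx$ is an equivalence relation whose index over a given alphabet has a computable finite bound.

For words $u,v$ of equal length, let $\langle u,v\rangle$ be the corresponding word of pairs. For a word of pairs $w$, let $w^{(1)}$ and $w^{(2)}$ be its two components.

\begin{lemma}[Gluing]\label{lem:glue}
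Let $f:A\to Q$ and $g:B\to Q$ be maps between alphabets, extended to words. Let $u\in A^*$ and $v\in B^*$ satisfy $f(u)\approx g(v)$. Then there is a word $w$ over
\[
P=\{(a,b)\in\ct(u)\times\ct(v)\mid f(a)=g(b)\}
\]
with $w^{(1)}\equiv u$ and $w^{(2)}\equiv v$.
\end{lemma}
\begin{proof}
Put $\gamma=f(u)$ and $\gamma'=g(v)$. We argue by induction on $|\ct(\gamma)|$. If $\gamma$ is empty, take $w$ empty. Otherwise we first construct a prefix of $w$, then a suffix, and then make a correction inside a group.

Write $u=u_0au_1$ and $v=v_0bv_1$, where $a,b$ are letters, $f(u_0)=\lambda(\gamma)$ and $g(v_0)=\lambda(\gamma')$. Both $f(a)$ and $g(b)$ are the unique letter of $\gamma$ that is missing from $\lambda(\gamma)$. So $(a,b)\in P$. The induction hypothesis gives a word $p_0\in P^*$ for $u_0$ and $v_0$.

The word $g(v_0b)$ contains every letter of $\gamma$, so some $z\in\ct(v_0b)^*$ satisfies $g(z)=f(u_1)$. By Lemma~\ref{lem:cr}(2), choose $z'\in\ct(v_0b)^*$ with $v_0bzz'\equiv v_0b$. Choose $x\in\ct(u)^*$ with $f(x)=g(z'v_1)$. The word
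\[
p=p_0\,(a,b)\,\langle u_1,z\rangle\,\langle x,z'v_1\rangle\in P^*
\]
satisfies $p^{(1)}\equiv ux$ and $p^{(2)}\equiv v$.

The mirror construction, with $\rho$ in place of $\lambda$, gives $\tilde p\in P^*$ and $\tilde x\in\ct(u)^*$ with $\tilde p^{(1)}\equiv\tilde xu$ and $\tilde p^{(2)}\equiv v$. Put $\iota=(p\tilde p)^\omega$. By Lemma~\ref{lem:cr}(1),
\[
\iota^{(1)}\equiv u^\omega,\qquad\iota^{(2)}\equiv v^\omega .
\]

Choose maps $s:\ct(\gamma)\to\ct(u)$ and $t:\ct(\gamma)\to\ct(v)$ with $f(s(q))=q=g(t(q))$. Define
\[
w=\bigl(\iota\langle u,t(\gamma)\rangle\iota\bigr)\,
\bigl(\iota\langle s(\gamma),t(\gamma)\rangle\iota\bigr)^{\omega-1}\,
\bigl(\iota\langle s(\gamma'),v\rangle\iota\bigr)\in P^*.
\]
Since $\gamma\equiv\gamma'$, we have $s(\gamma)\equiv s(\gamma')$. Lemma~\ref{lem:cr}(1) now gives
\[
w^{(1)}\equiv u\,(u^\omega s(\gamma)u^\omega)^\omega\equiv u,
\qquad
w^{(2)}\equiv(v^\omega t(\gamma)v^\omega)^\omega\,v\equiv v.\qedhere
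\]
\end{proof}

The last step adapts the use of the Mal'cev term $xy^{-1}z$ to amalgamate elements of free algebras; see \cite{Gum20}.

Now regard $M$ as an alphabet. For words of equal length, put
\[
(m_1\cdots m_n)\odot(m'_1\cdots m'_n)=(m_1m'_1)\cdots(m_nm'_n).
\]
For languages $K,K'\subseteq M^*$, let $K\odot K'$ be the set of all such products. A product automaton shows that $\odot$ preserves regularity. Let $K^\circledast$ be the least language that contains $K\cup1^*$ and is closed under $\odot$.

\begin{theorem}\label{thm:star}
If $M$ is a finite completely regular monoid and $K\subseteq M^*$ is regular, then $K^\circledast$ is regular, and an automaton for it can be computed.
\end{theorem}
\begin{proof}
Take an automaton for $K$ with state set $Q$. Let $A_i$ be the set of its paths of length $i$ that start in an initial state, and let $f:A_i\to Q$ give the last state. We treat $A_i$ as an alphabet. The \emph{value} of a word $u\in A_i^*$ is the $\odot$-product of the labels of its letters, an element of $M^i$. Each coordinate of the value is a morphism into $M$, so $\equiv$-equivalent words have the same value. For $y\in M^i$, put
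\[
\mathrm{Left}(y)=\{[f(u)]_\approx\mid u\in A_i^*\text{ has value }y\}.
\]
Define $\mathrm{Right}(y')$ in the same way, using paths that end in a final state and the map $g$ that gives their first state. We claim that
\[
yy'\in K^\circledast\iff\mathrm{Left}(y)\cap\mathrm{Right}(y')\ne\emptyset .
\]
If $yy'\in K^\circledast$, then $yy'$ is the $\odot$-product of the labels of a sequence of accepting paths. Cutting each path after $|y|$ steps gives words $u,v$ of values $y,y'$ with $f(u)=g(v)$. Conversely, let $u,v$ have values $y,y'$, with $f(u)\approx g(v)$. Each letter of the word $w$ given by Lemma~\ref{lem:glue} is a pair of paths that join into an accepting path. The $\odot$-product of the labels of these accepting paths is $yy'$.

So the quotient $y^{-1}K^\circledast$ depends only on $\mathrm{Left}(y)$. This gives a computable bound $N$ on the number of quotients. Membership in $K^\circledast$ is decidable, because each $M^n$ is finite. Every quotient is the quotient by a word shorter than $N$, and distinct quotients differ on a word shorter than $N$. Hence the minimal automaton can be computed.
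\end{proof}

\subsubsection*{A well-quasi-order}

A quasi-order is a \emph{well-quasi-order} (wqo) if every infinite sequence contains an increasing pair, or equivalently an infinite increasing subsequence. Subsets, finite unions, finite products and monotone images of wqos are wqos. In a wqo, increasing chains of upward closed sets stabilize, and so do decreasing chains of downward closed sets \cite{Hig52}.

\begin{definition}
For $w,w'\in Q^*$, put $w\preceq w'$ if the following holds. For every map of alphabets $f:A\to Q$ and every $u\in A^*$ with $f(u)=w$, there is $u'\in A^*$ with $f(u')=w'$ and $u'\equiv u$.
\end{definition}

This relation is reflexive, transitive and compatible with concatenation.

\begin{lemma}\label{lem:repeat}
If $y_1\equiv\dots\equiv y_\omega$ are words over $\ct(z)$, then $z\preceq zy_1zy_2\cdots zy_\omega z$.
\end{lemma}
\begin{proof}
Let $f(u)=z$, and choose $s:\ct(z)\to\ct(u)$ with $f(s(q))=q$. The word $u'=us(y_1)\cdots us(y_\omega)u$ has the required image. By Lemma~\ref{lem:cr}(3), $u'\equiv(us(y_1))^\omega u\equiv u$.
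\end{proof}

The next proof uses induction on downward closed sets, in the manner of constructive proofs of Higman's lemma \cite{MR90}.

\begin{lemma}\label{lem:plus}
Let $Z\subseteq Q^*$ be a wqo under $\preceq$. Suppose that all words of $Z^+$ have the same content and are $\equiv$-equivalent. Then $Z^+$ is a wqo.
\end{lemma}
\begin{proof}
Order $Z^2$ componentwise. For a downward closed set $D\subseteq Z^2$, let $W_D$ be the set of products $z_1\cdots z_m$, with $m\ge0$ and $z_i\in Z$, such that every pair $(z_i,z_{i+1})$ lies in $D$. We prove that $W_D$ is a wqo by well-founded induction on $D$. The case $D=Z^2$ gives the lemma.

Take an infinite sequence in $W_D$, and fix such a factorization of each term. If infinitely many terms have at most one factor, there is an increasing pair. Otherwise, pass to a subsequence in which every term has at least two factors, the first factors increase, and the last factors increase. Let $w=z_1\cdots z_m$ be its first term. Put $p_i=(z_i,z_{i+1})$ and $N=2\omega(m-1)$.

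Call a later term $w'$ \emph{rich} if its factorization can be cut as
\[
y_0\,\pi_1\,y_1\cdots\pi_N\,y_N ,
\]
where each $y_t$ has at least two factors, each $\pi_t$ has exactly two, the first $2\omega$ of the pairs $\pi_t$ dominate $p_1$, the next $2\omega$ dominate $p_2$, and so on.

Suppose that some $w'$ is rich. For each $i<m$, cut $w'$ in the middle of the $\omega$-th of the $2\omega$ pairs assigned to $p_i$. This gives $m$ pieces. The $i$-th piece begins and ends with a factor above $z_i$; at the two ends of $w'$, this follows from the choice of the subsequence. In between we can select $\omega-1$ further factors above $z_i$, in such a way that no two of these $\omega+1$ factors are adjacent. So the piece has the form
\[
x_0\,v_1\,x_1\cdots v_\omega\,x_\omega,\qquad z_i\preceq x_t,\quad v_t\in Z^+ .
\]
By Lemma~\ref{lem:repeat}, it lies above $z_i$. Hence $w\preceq w'$.

Suppose that no later term is rich. Let $D_i$ be the set of pairs in $D$ that do not dominate $p_i$. It is downward closed, and smaller than $D$ because $p_i\in D$. By the induction hypothesis, $U=\bigcup_iW_{D_i}$ is a wqo. It contains $Z$ and the empty word.

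Read a later term greedily from the left: skip two factors, advance to the first pair that dominates the required $p_i$, take that pair, and repeat. Each stretch passed while advancing lies in some $W_{D_i}$. As the term is not rich, either it ends during one of the $N$ rounds, or at most one factor remains after them. The term is therefore a product of $5N+1$ words of $U$. These products form a wqo, so the later terms contain an increasing pair.
\end{proof}

\begin{theorem}\label{thm:wqo}
For every finite completely regular monoid $M$ and finite alphabet $Q$, the quasi-order $(Q^*,\preceq)$ is a wqo.
\end{theorem}
\begin{proof}
The map $\eta(w)=([w]_\equiv,\ct(w))$ is a morphism into a finite monoid. Define $X_0=Q$ and
\[
X_{i+1}=X_i\cup X_iX_i\cup\bigcup_{\epsilon\text{ idempotent}}\bigl(X_i\cap\eta^{-1}(\epsilon)\bigr)^+ .
\]
Simon's factorization forest theorem \cite{Sim90} states that, for any morphism $\eta$ into a finite monoid, $X_i=Q^+$ for some $i$. Each $X_i$ is a wqo, by induction and Lemma~\ref{lem:plus}.
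\end{proof}

\subsection{Planning over SCR relations is decidable}
\label{sec:dec}

Given finitely many SCR relations, including equality, compute a common $d$ for Definition~\ref{def:scr}. Let $M$ be the product of the syntactic monoids of all their quotients $\delta^{-1}L^d(R)$. It is completely regular, and we take $\equiv$ and $\preceq$ with respect to it.

Call a relation $R$ \emph{invariant} if $\delta w\in L^d(R)$ and $w\equiv w'$ imply $\delta w'\in L^d(R)$, for every digit $\delta$. The given relations are invariant. Invariant relations are closed under Boolean operations. They are also closed under adding, permuting and identifying variables, since these operations take inverse images under letter-to-letter morphisms.

Call a relation \emph{projected} if it has the form $\exists\bar y\,H(\bar x,\bar y)$ with $H$ invariant. We represent it by an automaton for $H$. Projected relations are regular. They are effectively closed under $\land$, $\lor$, $\exists$ and the same operations on variables.

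\begin{proposition}\label{prop:acc}
For fixed $d$, $M$ and $k$, every increasing chain of projected subsets of $\N^k$ stabilizes.
\end{proposition}
\begin{proof}
Order $\Delta^+$ by putting $\delta w$ below $\delta w'$ when $w\preceq w'$. This is a wqo by Theorem~\ref{thm:wqo}. It suffices to show that the non-empty encodings of a projected relation $R=\exists\bar y\,H$ form an upward closed set.

Let $\delta w\in L^d(R)$ and $w\preceq w'$. For some $n$, a word $\hat\delta u\in L^d(H)$ projects onto $\delta w0^n$. Since $w0^n\preceq w'0^n$, some $u'\equiv u$ projects onto $w'0^n$. Then $\hat\delta u'\in L^d(H)$, and so $\delta w'\in L^d(R)$.
\end{proof}

\begin{corollary}\label{cor:datalog}
Every Datalog program over SCR relations reaches its least fixed point after finitely many rounds, and that fixed point is effectively regular. In particular, the transitive closure of an SCR relation on $\N^r$ is effectively regular.
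\end{corollary}
\begin{proof}
The stages form increasing chains of projected relations, and equality of consecutive stages is decidable.
\end{proof}

Conversely, if $R$ is regular and not SCR, some Datalog program over $\Base\cup\{R\}$ and the complements of these relations fails to converge. Otherwise, case (b) of Theorem~\ref{thm:undec}, whose proof uses such programs, would be decidable.

Knowledge depends on which sequences of schemes can be executed. So we need to control the labels of paths as well as their endpoints.

\begin{proposition}\label{prop:paths}
Let $\Theta$ be a finite alphabet, and let $G_\theta\subseteq\N^r\times\N^r$ be a projected relation for each $\theta\in\Theta$. Let $I,F\subseteq\N^r$ be any regular sets. Then the set of words $\theta_1\cdots\theta_n$ for which there are $\bar x_0,\dots,\bar x_n$ with
\[
\bar x_0\in I,\qquad(\bar x_{i-1},\bar x_i)\in G_{\theta_i}\ \ (1\le i\le n),\qquad\bar x_n\in F
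\]
is effectively regular.
\end{proposition}
\begin{proof}
We may assume that each $G_\theta$ is invariant. Indeed, we can add coordinates that hold the existential witnesses of the last step, and let $I$, $F$ and the next step ignore them.

Let $\Gamma$ be the set of digits of $r$-tuples. Let $\eta$ be the quotient morphism from $(\Gamma^2)^*$ onto the finite completely regular monoid $N=(\Gamma^2)^*/{\equiv}$. Write $\bar x_0,\dots,\bar x_n$ as rows of a common positive length. A column of this array is a sequence $\kappa=(\kappa_0,\dots,\kappa_n)\in\Gamma^{n+1}$. Its \emph{ends} are the pair $(\kappa_0,\kappa_n)$. Its \emph{value} is the word
\[
\eta(\kappa_0,\kappa_1)\ \eta(\kappa_1,\kappa_2)\ \cdots\ \eta(\kappa_{n-1},\kappa_n)
\]
of length $n$ over the alphabet $N$.

For $K\subseteq(\Gamma^2)^*$, define $\Phi(K)\subseteq N^*$ as follows. For each $n$, consider the sequences of columns in $\Gamma^{n+1}$ whose ends spell a word of $K$, and put the $\odot$-products of their values in $\Phi(K)$. The empty sequence has product $1^n$. If $K$ is a single letter, then $\Phi(K)$ is regular, since an automaton can guess the column. Moreover, $\Phi(\emptyset)=\emptyset$ and
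\[
\Phi(K\cup K')=\Phi(K)\cup\Phi(K'),\quad
\Phi(KK')=\Phi(K)\odot\Phi(K'),\quad
\Phi(K^*)=\Phi(K)^\circledast .
\]
By Theorem~\ref{thm:star} for the monoid $N$, and induction on regular expressions, $\Phi(K)$ is effectively regular for every regular $K$.

Let $\kappa$ be the first column of an array, with ends $\delta$. Let $m_1\cdots m_n$ be the $\odot$-product of the values of the other columns. By invariance, whether $(\bar x_{i-1},\bar x_i)\in G_{\theta_i}$ depends only on $\theta_i$, $\kappa_{i-1}$, $\kappa_i$ and $m_i$. Also, $(\bar x_0,\bar x_n)\in I\times F$ exactly when the ends of the other columns spell a word of the regular language $K_\delta=\delta^{-1}L^d(I\times F)$.

So an automaton reading $\theta_1\cdots\theta_n$ can guess $\delta$, a column $\kappa$ with ends $\delta$, and a word $m_1\cdots m_n\in\Phi(K_\delta)$, and check each step as it goes.
\end{proof}

Now fix an instance of $\EPP(\Rel)$ in which all relations of $\Rel$ are SCR. Choose $d$ and $M$ for the initial interpretations of the basic and derived predicates in all worlds. By an \emph{interpretation} we mean an interpretation of the predicates only. Postconditions have no parameters or constants, so a scheme $e$ maps an interpretation $\alpha$ to a well-defined interpretation $\alpha e$. Let $\mathcal I$ be the set of interpretations obtained from the initial ones by sequences of schemes, ignoring preconditions and guards.

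\begin{lemma}\label{lem:finite}
The set $\mathcal I$ is finite and computable. In each $\alpha\in\mathcal I$, every guard defines a projected relation, which can be computed.
\end{lemma}
\begin{proof}
By induction on the sequence of schemes, basic predicates remain invariant and derived predicates remain projected, effectively. This proves the second statement.

As in \cite{NP22}, each basic or free predicate is always a Boolean combination of atoms over an initial interpretation, in a fixed tuple of variables. So these predicates take finitely many values. If $\mathcal I$ were infinite, K\"onig's lemma would give an infinite sequence of pairwise distinct interpretations $\alpha_{i+1}=\alpha_ie_i$. The derived predicates increase along this sequence, so they stabilize by Proposition~\ref{prop:acc}. This is a contradiction. Equality of regular relations is decidable, so a graph search computes $\mathcal I$.
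\end{proof}

It remains to evaluate the goal. We follow the automata-theoretic treatment of knowledge in \cite{AMP14}, using automata over an infinite alphabet as in \cite{Bes08}. A subset of $\Lambda$ is \emph{regular} if its section at each scheme is a regular subset of $\N^j$. A subset of $\Lambda^*$ is \emph{recognizable} if it is accepted by a finite automaton whose transitions are labelled by regular subsets of $\Lambda$.

The labels of finitely many such automata generate a computable finite partition of $\Lambda$. Hence recognizable sets are effectively closed under Boolean operations, and their emptiness is decidable. For a recognizable set $V$, let $\langle a\rangle V$ be the set of words that are related, letter by letter for agent $a$, to some word of $V$. It is effectively recognizable: replace each label by its inverse image, which is regular by Theorem~\ref{thm:fo}.

Let $\chi_1,\dots,\chi_m$ be the closed non-modal subformulas of the goal. The \emph{profile} of a history consists of its interpretation and the truth values of the $\chi_i$. There are finitely many profiles. Let $V_\pi$ be the set of traces of histories with profile $\pi$.

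\begin{lemma}\label{lem:profiles}
Each set $V_\pi$ is effectively recognizable.
\end{lemma}
\begin{proof}
Let $\alpha$ be the interpretation in $\pi$. Let $F$ be the set of values of $\bar c$ that give the $\chi_i$ the prescribed truth values in $\alpha$. It is regular by Theorem~\ref{thm:fo}.

Fix an initial world $w$, and let $I$ consist of its value of $\bar c$. Take $\Theta=\mathcal I\times E$, and let $G_{(\beta,e)}$ be the relation defined by $\guard_e$ in $\beta$. Proposition~\ref{prop:paths} gives a regular language over $\Theta$. Keep only its words $(\alpha_0,e_1)\cdots(\alpha_{n-1},e_n)$ for which $\alpha_0,\dots,\alpha_{n-1},\alpha$ are the successive interpretations obtained from $w$ by $e_1,\dots,e_n$. This is a regular condition.

Replace each letter $(\beta,e)$ by the regular set $\{(e,\bar s)\mid\beta\models\pre_e(\bar s)\}$, and prefix the letter $w$. Open and hidden parameters are chosen independently, so the result is the set of traces of histories from $w$ with profile $\pi$. Take the union over $w$.
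\end{proof}

\begin{lemma}\label{lem:goal}
Let $\varphi(\bar x)$ be built from the $\chi_i$ and constant-free atoms by $\lnot$, $\land$, $\exists$ and $\hat K_a$. For each profile $\pi$, one can compute a finite union $U_{\varphi,\pi}$ of products $V\times Y$, with $V$ recognizable and $Y$ regular, such that for every history $h$ of profile $\pi$,
\[
h\models\varphi(\bar n)\iff(\tr(h),\bar n)\in U_{\varphi,\pi}.
\]
\end{lemma}
\begin{proof}
We argue by induction on $\varphi$. The profile determines the truth value of each $\chi_i$ and the regular relation defined by each constant-free atom. Finite unions of such products are effectively closed under Boolean operations, and under adding or projecting variables in the second factor. For $\varphi=\hat K_a\psi$, take the union of the sets
\[
\langle a\rangle(V\cap V_{\pi'})\times Y
\]
over all profiles $\pi'$ and all products $V\times Y$ in $U_{\psi,\pi'}$. This is correct because accessibility between histories depends only on their traces.
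\end{proof}

\begin{theorem}\label{thm:dec}
If every relation in $\Rel$ is SCR, then $\EPP(\Rel)$ is decidable. Moreover, the traces of all solutions form an effectively recognizable set.
\end{theorem}
\begin{proof}
By item~5 of Definition~\ref{def:epp}, Lemma~\ref{lem:goal} applies to $\gamma$. As $\gamma$ is closed, each $U_{\gamma,\pi}$ amounts to a recognizable set of traces. The traces of solutions are the words of $\bigcup_\pi(V_\pi\cap U_{\gamma,\pi})$ that begin with $w_0$. We test this set for emptiness.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{example}
Theorem~\ref{thm:dec} covers the action model of Example~\ref{ex:shares}. It also covers finite-control programs whose variables range over $\N$ and whose steps are existential conditions on the old and new values, built from bitwise operations, comparisons, fixed numbers and linear congruences. Reachability of any regular set of configurations is decidable for these programs.
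\end{example}

\subsection{Relaxing the format}
\label{sec:limits}

Theorem~\ref{thm:undec} shows that the class of relations cannot be enlarged. We now examine the restrictions on action models and goals.

\begin{proposition}\label{prop:limits}
Each of the following changes makes $\EPP(\Base)$ undecidable:
\begin{enumerate}
\item postconditions of predicates may mention an open parameter;
\item guards may mention an open parameter;
\item constants may occur anywhere in the goal;
\item postconditions of derived predicates may be arbitrary existential formulas.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) We simulate a counter machine, keeping its control state in a constant. A counter is represented by $|A\setminus D|$, for initially empty unary predicates $A$ and $D$. An increment has precondition $\lnot A(s)$ and postcondition $A(x)\lor x=s$. A decrement has precondition $A(s)\land\lnot D(s)$ and postcondition $D(x)\lor x=s$. A zero test has precondition $\forall x\,(A(x)\to D(x))$.

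(2) Universality of nondeterministic register automata with equality tests is undecidable \cite{NSV04}. Store the state and registers of such an automaton in constants. Use one scheme for each transition, with the input letter as open parameter, and one more scheme that always leads to a rejecting sink. A single agent observes only the open parameter. Let $\chi$ say that the state is rejecting. Then $K_a\chi$ is reachable exactly when some word is rejected.

(3) We reduce from Post's correspondence problem for pairs $(u_i,v_i)$ of non-empty binary words. Identify finite sets with numbers in base $2$. To \emph{append} a bit $b$ to a pair $(X_0,X_1)$ of disjoint sets, choose a set $Y$ disjoint from $X_0\cup X_1$ with $Y>X_0\cup X_1$, and add it to $X_b$. This relation is existential over $\Base$.

Let $P_u$ be the set of pairs obtained from $(\emptyset,\emptyset)$ by appending the bits of $u$ in order. Each step adds a new largest element. So the least value of $X_0\cup X_1$ on $P_u$ is $2^{|u|}-1$. It is attained only when the steps add $\{0\},\{1\},\dots$ in this order. This minimizing pair determines $u$.

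Use two pairs of constants, all initially zero. Scheme $i$ appends $u_i$ to the first pair and $v_i$ to the second. A single agent observes the schemes. After schemes $i_1,\dots,i_n$, the formula $\hat K_a(c_1=x_0\land c_2=x_1)$ defines $P_{u_{i_1}\cdots u_{i_n}}$, and likewise for the second pair. The goal says that the two minimizing pairs are equal and differ from $(\emptyset,\emptyset)$.

(4) Keep the two sets of pairs from (3) in binary predicates, both initially $\{(0,0)\}$. Event $i$ replaces each by its image under the corresponding append relation, which is an existential postcondition. The goal is again that the minimizing pairs are equal and differ from $(\emptyset,\emptyset)$.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:concl}

For the action models and goals of Definition~\ref{def:epp}, and for classes of automatic relations that contain $\Base$, epistemic planning is decidable exactly when all the relations are stably completely regular. The same boundary governs event schemes that store their parameters and existential add-only postconditions. This gives one precise form to the extension anticipated in \cite{NP22}. It also shows that the postcondition \eqref{eq:tc}, from which undecidability was derived there, always converges over SCR relations.

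We have not determined the complexity of the decidable cases. In particular, our proof of Proposition~\ref{prop:acc} gives no explicit bound on the number of rounds. We have also not classified the classes of relations that do not contain $\Base$. Finally, Proposition~\ref{prop:limits}(2) rules out agents who observe stored values in general. It would be useful to know which restricted forms of such observation preserve decidability.

\end{document}
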